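# Maximum-Likelihood Estimation of Ising Models Via Matrix Inversion

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of the couplings of an Ising model on $p$ spins from $n$ independent configurations when $n/p\to\alpha>1$. Bachschmid-Romano and Opper conjectured that the maximum-likelihood estimator is asymptotically equivalent to the mean-field estimator, which merely inverts the sample correlation matrix. We prove this for orthogonally invariant couplings, including the Sherrington–Kirkpatrick model, above a temperature that does not depend on $\alpha$. The likelihood is maximized over any sufficiently large operator-norm ball, and this restriction is removed when $\alpha$ exceeds an absolute constant. We deduce the limit of the likelihood-ratio statistic, which differs from the value given by Wilks' theorem.**

***Index Terms*—Boltzmann machines, high-dimensional asymptotics, inverse Ising problem, maximum likelihood, mean-field approximation.**

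## I. INTRODUCTION

Let $y^1,\dots,y^n\in\{-1,1\}^p$ be independent observations from an Ising model with an unknown coupling matrix $J^*$. We want to describe the maximum-likelihood estimator of $J^*$ when $n$ is proportional to $p$, so that the number of parameters is of order $n^2$.

Maximum likelihood is the original learning rule for Boltzmann machines [1]. It requires finding a model with prescribed correlations, which is intractable in the worst case [2]. Kappen and Rodríguez [3] proposed to use instead minus the inverse of the sample correlation matrix. This mean-field estimator is widely used [4], and it can be derived heuristically from the adaptive TAP equations of Opper and Winther [5]. Bachschmid-Romano and Opper [6] and Berg [7] computed the errors of estimators of this kind by the replica method. In [6, Sec. 11] it is conjectured that "the mean field estimator is equivalent to the true maximum likelihood estimator in the thermodynamic limit."

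The rigorous statistical literature on dense models mainly gives rates of convergence for the pseudo-likelihood [8]–[10], or conditions for the existence of a maximizer of the likelihood [11]. Exact high-dimensional asymptotics are available for logistic regression [12], where there is no partition function to evaluate. The closest probabilistic results concern the direct problem. Bhattacharya and Sen [13] computed the free energy of orthogonally invariant models at high temperature. El Alaoui and Gaitonde [14] and Brennecke *et al.* [15] related the covariance of the Sherrington–Kirkpatrick (SK) model to a resolvent of its couplings. These results do not apply to a fitted model. Its couplings are a function of binary data, they are not orthogonally invariant, and the mean-field couplings become arbitrarily strong as $n/p$ decreases to $1$.

Here we prove the conjecture when the true model is at high temperature, for every limiting ratio $n/p>1$. The argument uses only estimates that are accurate up to factors $e^{o(p)}$. They suffice because the large deviations of the overlap between two independent copies of a random vector can determine its covariance matrix in trace norm (Lemma 1.1).

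## II. STATISTICAL FRAMEWORK AND RESULTS

### A. Ising Models With Invariant Couplings

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius, and trace norms. For a symmetric matrix $J$, set
$$P_J(x)=2^{-p}\exp\left(\tfrac12x^TJx-\psi(J)\right),\qquad x\in\{-1,1\}^p,$$
where $\psi(J)$ is the normalizing term. The diagonal of $J$ has no effect on $P_J$, and $J^\circ$ denotes $J$ with its diagonal set to zero. For a distribution $Q$, put $R(Q)=\int xx^T\,dQ$. We work under the following assumption, in which $\beta_0>0$ is an absolute constant.

**(H):** The law of $J^*$ is invariant under conjugation by orthogonal matrices, and $\mathbf P(\|J^*\|\le\beta_0)\to1$. Given $J^*$, the observations are independent with law $P_{J^*}$. Finally, $n/p\to\alpha\in(1,\infty)$.

Both ensembles considered in [6] satisfy (H) at high temperature. One is the SK model, in which the $J^*_{il}$, $i<l$, are independent $N(0,\beta^2/p)$ variables; here we need $\beta<\beta_0/2$. The other has Gaussian Wishart couplings.

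### B. The Two Estimators

Let $Y$ be the $n\times p$ matrix with rows $y^j$. Put $\hat\Sigma=Y^TY/n$ and $\Sigma^*=R(P_{J^*})$. Up to a constant, the log likelihood per observation is
$$\ell(J)=\tfrac12\langle J,\hat\Sigma\rangle-\psi(J).$$
It is strictly concave on the set $\mathcal J_L$ of symmetric matrices with zero diagonal and $\|J\|\le L$. The maximum-likelihood and mean-field estimators are
$$\hat J_L=\operatorname*{argmax}_{J\in\mathcal J_L}\ell(J),\qquad J^{\rm mf}=-(\hat\Sigma^{-1})^\circ .$$

### C. The Main Theorem

*Theorem 2.1:* There is an absolute constant $\beta_0>0$ such that the following holds under (H), for every $\alpha>1$ and every fixed $L\ge2(1-\alpha^{-1/2})^{-2}$. In probability,
$$\frac1p\|\hat J_L-J^{\rm mf}\|_F^2\to0\qquad\text{and}\qquad\frac1p\left(\ell(\hat J_L)+\frac12\log\det\hat\Sigma\right)\to0 .$$

*Remark 1:* The squared estimation error is at least of order $p$ (Proposition 2.2). The difference between the two estimators is therefore negligible compared with their error.

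*Remark 2:* The range of $\alpha$ cannot be extended below $1$, since $\hat\Sigma$ is singular when $n<p$.

*Remark 3:* The theorem has two limitations. The constant $\beta_0$ is small and we do not evaluate it, whereas [6] considers the SK model for all $\beta<1$. Also, we can remove the constraint $\|J\|\le L$ only when $\alpha$ is large enough.

### D. Applications

*1) The Unrestricted Estimator:* For large $\alpha$ the constraint is inactive, so Theorem 2.1 describes the ordinary maximum-likelihood estimator.

*Proposition 2.1:* There is an absolute constant $\alpha_0$ such that, under (H) with $\alpha\ge\alpha_0$, the matrix $\hat J_L$ maximizes $\ell$ over all symmetric matrices with probability tending to one.

*2) Likelihood Ratio and Estimation Error:* Wilks' approximation would give the limit $1$ in the next statement.

*Proposition 2.2:* Under the assumptions of Theorem 2.1, in probability,
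$$\frac{2n\big(\ell(\hat J_L)-\ell(J^*)\big)}{p(p-1)/2}\to2\alpha\left(1+(\alpha-1)\log(1-1/\alpha)\right).$$
Moreover, $\|\hat J_L-(J^*)^\circ\|_F^2\ge c(\alpha)p$ with probability tending to one, where $c(\alpha)>0$.

The limit does not depend on the couplings. It tends to $2$ as $\alpha\to1$ and to $1$ as $\alpha\to\infty$.

Theorem 2.1 also turns the learning curve of maximum likelihood into a question about $\hat\Sigma^{-1}$. For the SK model, the replica value [6, eq. (60)] of $p^{-1}\|J^{\rm mf}-(J^*)^\circ\|_F^2$ is
$$\frac{\beta^2}{(\alpha-1)^2}+\frac{\alpha^2(1+\beta^2)^2}{(\alpha-1)^3}.$$
We quote this value for illustration and do not use it.

## III. PROOF OF THE MAIN RESULTS

Three small absolute constants are chosen in the following order: $\varepsilon_0$, then $\delta$, then $\beta_0$. The letters $c,C$ denote positive constants. In the appendices they are absolute unless stated otherwise. We use the standard concentration inequalities for strongly log-concave measures, product measures, and the special orthogonal group [16].

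We may condition on the eigenvalues of $J^*$ and assume that they lie in $[-\beta_0,\beta_0]$. The conclusions of Lemma 3.1 then hold with probability tending to one. We fix a sequence of matrices $J^*$ for which they hold. From now on $\mathbf P$ and $\mathbf E$ refer to the sample, and "with high probability" means with probability tending to one.

### A. Proof of Theorem 2.1

We first locate the spectrum of $\hat\Sigma$. Suppose that centered isotropic vectors $X$ satisfy $\mathbf P(|\Pi X|\ge\sqrt r+t)\le Ce^{-ct^2}$ for every orthogonal projection $\Pi$ of rank $r$. By a theorem of Chafaï and Tikhomirov [17], the least eigenvalue of their sample covariance then tends in probability to $(1-\alpha^{-1/2})^2$. By Lemma 2.1 this applies to $(\Sigma^*)^{-1/2}y^1$, and $\Sigma^*\succeq(1-2\delta)I$. The rows of $Y$ are also sub-Gaussian. Hence, with high probability,
$$\lambda_{\min}(\hat\Sigma)\ge\tfrac12(1-\alpha^{-1/2})^2,\qquad\|Y\|\le C\sqrt n, \tag{1}$$
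and the second bound fails with probability at most $e^{-n}$. In particular $J^{\rm mf}\in\mathcal J_L$.

*1) A Gaussian Representation:* Fix $\sigma\in(0,1/2]$, and put $\rho^2=1-\sigma^2$ and $\Sigma_\sigma=\rho^2\hat\Sigma+\sigma^2I$. Let $\varphi_W$ be the density of $N(0,W)$. For $k\in\{1,2\}$ and a $k\times k$ matrix $W\succ0$, define
$$F_W(s)=(2\varphi_1(1))^{-k}\sum_{x\in\{-1,1\}^k}\varphi_W(x-s),\qquad s\in\mathbb R^k .$$
Let $z\sim N(0,I_n)$, $s(z)=\rho Y^Tz/\sqrt n$, and $\omega(z)=\prod_iF_{\sigma^2}(s_i(z))$. Convolution of Gaussian densities gives
$$Z:=\mathbf E_z\,\omega(z)=(2\varphi_1(1))^{-p}\sum_x\varphi_{\Sigma_\sigma}(x)=\frac{\exp\left(p/2+\psi(-\Sigma_\sigma^{-1})\right)}{\sqrt{\det\Sigma_\sigma}} . \tag{2}$$
For $a=(a_1,\dots,a_n)\in(\mathbb R^k)^n$, put
$$M(a)=\mathbf E\prod_{i=1}^pF_{\sigma^2I}\Big(\sum_ja_jy_i^j\Big).$$
Then $\mathbf E\,\omega(z)=M(\rho z/\sqrt n)$ and $\mathbf E\,\omega(z)\omega(z')=M(\rho(z,z')/\sqrt n)$. In Steps 2 and 3, constants may depend on $\sigma$ and $\alpha$, but not on the truncation level $T$.

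*2) Upper Bound on $Z$:* Since $\omega\le(C/\sigma)^p$, there is $A=A(\sigma)$ such that the region $|z|^2>An$ contributes at most $1$ to $Z$.

For $|z|^2\le An$, let $\Lambda=\{j:\rho|z_j|>T\}$. This set has at most $An/T^2$ elements. Put $v=\sum_{j\notin\Lambda}z_j^2/n$ and $v'=\sum_{j\in\Lambda}z_j^2/n$. Lemma 4.2(a) and the concavity of the logarithm give
$$\log\mathbf E\,\omega(z)\le\frac p2(v+v'-1-\log v)+o(p).$$
For a fixed set $\Lambda$ with $l$ elements, $nv$ and $nv'$ are independent chi-square variables. The expectation of $\exp(\frac p2(v+v'-1-\log v))$ therefore equals
$$\Big(\frac n{2e}\Big)^{p/2}\Big(1-\frac pn\Big)^{-(n-p)/2}\,\frac{\Gamma((n-l-p)/2)}{\Gamma((n-l)/2)} .$$
For large $T$, Stirling's formula bounds this by $e^{C(l+\log n)}$. We sum over the possible sets $\Lambda$ and let $T\to\infty$ after $p$. This gives $\mathbf EZ\le e^{o(p)}$, so that with high probability
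$$\log Z\le o(p). \tag{3}$$

*3) Lower Bound and Control of the Overlap:* For a large fixed $T$, let
$$D=\left\{z:\ \max_j|z_j|\le T,\ \big||z|^2/n-1\big|\le T^{-8}\right\},$$
$$Z_T=\mathbf E_z\big[1_D(z)\omega(z)\big],\qquad N_T(t)=\mathbf E_{z,z'}\big[1_D(z)1_D(z')\omega(z)\omega(z')e^{t\langle z,z'\rangle}\big].$$
The Gaussian measure of $D$ is at least $e^{-nT^{-8}}$ for large $n$. By Lemmas 3.1 and 4.1,
$$\mathbf EZ_T\ge e^{-CpT^{-8}}. \tag{4}$$

Let $q$ be the cosine of the angle between $z$ and $z'$, and put $I(q)=-\frac12\log(1-q^2)$. The density of $q$ is at most $C\sqrt n\,e^{-(n-3)I(q)}$. For $z,z'\in D$, Lemmas 3.1, 4.1, and 4.2(b) give
$$\frac1p\log\mathbf E\,\omega(z)\omega(z')\le CT^{-8}+o(1)+\begin{cases}16q^4,&|q|\le\varepsilon_0/2,\\ I(q),&|q|>\varepsilon_0/2.\end{cases}$$
In the first range, $tq-q^2/2+16q^4\le t^2/2+Ct^4$, because the left side is negative when $|q|>4t$. In the second range, $ntq-(n-3-p)I(q)\le0$ for $t\le t_0(\alpha)$. Thus, for $0\le t\le t_0(\alpha)$ and large $p$,
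$$\mathbf EN_T(t)\le\exp\left(nt^2/2+Cp(t^4+T^{-8})\right). \tag{5}$$

We now combine the second moment method with concentration, as in Frieze [18]. Since $N_T(0)=Z_T^2$, the Paley–Zygmund inequality, (4), and (5) show that the event
$$\mathcal A=\{\log Z_T\ge-CpT^{-8},\ \|Y\|\le C\sqrt n\}$$
has probability at least $e^{-CpT^{-8}}$. By the bounded differences inequality, with high probability $Y$ differs from some $Y'\in\mathcal A$ in at most $CnT^{-4}$ rows.

For $z\in D$, the restriction of $z/\sqrt n$ to these rows has norm at most $C/T$. Under (1), the vectors $s(z)$ computed from $Y$ and from $Y'$ therefore have norm at most $C\sqrt p$, and they differ by at most $C\sqrt p/T$. As $|(\log F_{\sigma^2})'(s)|\le(1+|s|)/\sigma^2$, we obtain, with high probability,
$$\log Z\ge\log Z_T\ge-Cp/T. \tag{6}$$

Let $\nu$ be the law with density $1_D\omega/Z_T$ with respect to $N(0,I_n)$, and take $t=T^{-1/4}$. By (5), (6), and Markov's inequality, with high probability
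$$\log\iint e^{t\langle z,z'\rangle}d\nu\,d\nu\le(1+CT^{-1/2})\,nt^2/2 .$$
Lemma 1.1 then yields
$$\|R(\nu)-I_n\|_*\le CnT^{-1/4}. \tag{7}$$

*4) A Distribution With Nearly the Empirical Correlations:* Draw $z$ from $\nu$, and then draw $x\in\{-1,1\}^p$ with probability proportional to $\varphi_{\sigma^2I}(x-s(z))$. Let $Q$ be the law of $x$, and let $\mathbb E$ denote expectation over $(z,x)$ with $Y$ fixed.

The relative entropy of $(z,x)$ with respect to the product of $N(0,I_n)$ and the uniform law is nonnegative. This says that
$$\mathbb E|x-s|^2\le2\sigma^2\big(p\log(\sqrt e/\sigma)-\log Z_T\big).$$
The right side is at most $4\sigma p$ for large $T$. Also $\mathbb E\,ss^T=\rho^2Y^TR(\nu)Y/n$, and $\|xx^T-ss^T\|_*\le|x-s|(|x|+|s|)$. With (1) and (7), we get
$$\|R(Q)-\hat\Sigma\|_*\le\big(C\sqrt\sigma+C_{\sigma,\alpha}T^{-1/4}\big)p, \tag{8}$$
where $C$ is absolute.

By (2), $Q\le(Z/Z_T)P_{-\Sigma_\sigma^{-1}}$ pointwise. Moreover $|\log P_J-\log P_{J'}|\le p\|J-J'\|$, and (1) gives $\|\Sigma_\sigma^{-1}-\hat\Sigma^{-1}\|\le C_\alpha\sigma^2$. Therefore (3) and (6) bound the Kullback–Leibler divergence:
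$$K(Q,P_{J^{\rm mf}})\le\big(C_\alpha\sigma^2+C_{\sigma,\alpha}/T\big)p. \tag{9}$$

*5) Conclusion:* For every $J\in\mathcal J_L$,
$$\ell(J)-\ell(J^{\rm mf})=K(Q,P_{J^{\rm mf}})-K(Q,P_J)+\tfrac12\langle J-J^{\rm mf},\hat\Sigma-R(Q)\rangle .$$
We insert (8) and (9), taking first $\sigma$ small and then $T$ large. It follows that
$$0\le\ell(\hat J_L)-\ell(J^{\rm mf})=o_{\mathbf P}(p). \tag{10}$$

Suppose that $\|\hat J_L-J^{\rm mf}\|_F^2\ge\varepsilon p$. By Lemma 5.1, the second derivative of $\ell$ along the segment joining the two matrices is at most $-c(\varepsilon,L)p$. The value of $\ell$ at the midpoint is then at least $\ell(J^{\rm mf})+c(\varepsilon,L)p/8$. By (10), this has probability tending to zero, which proves the first assertion.

By (3) and (6), $\log Z=o_{\mathbf P}(p)$ for every $\sigma$. Letting $\sigma\to0$ in (2) gives
$$\psi(-\hat\Sigma^{-1})=-p/2+\tfrac12\log\det\hat\Sigma+o_{\mathbf P}(p).$$
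Since $\ell(J^{\rm mf})=-p/2-\psi(-\hat\Sigma^{-1})$, the second assertion follows from (10). $\square$

### B. Proof of Proposition 2.1

By Lemma 2.1(d), there is an absolute $r\in(0,\delta/2]$ such that $\|R(P_J)-I-J\|\le r/2$ on $\mathcal J_r$. The same lemma gives $\|\Sigma^*-I\|\le r/4$ if $\beta_0$ is small enough. As the rows of $Y$ are sub-Gaussian, $\|\hat\Sigma-\Sigma^*\|\le C\alpha^{-1/2}\le r/4$ with high probability when $\alpha\ge\alpha_0$.

On this event, the continuous map $J\mapsto J+\hat\Sigma-R(P_J)$ sends $\mathcal J_r$ into itself. By Brouwer's theorem it has a fixed point. This point solves the likelihood equations $R(P_J)=\hat\Sigma$, so it is a global maximizer. It belongs to $\mathcal J_L$, and so it equals $\hat J_L$. $\square$

### C. Proof of Proposition 2.2

Let $\Sigma_0$ and $G_0$ be as in Appendix III. Since $P_{J^*}=P_{-\Sigma_0^{-1}}$,
$$\ell(J^*)=\tfrac12\big(p-\operatorname{tr}(\Sigma_0^{-1}\hat\Sigma)\big)-\tfrac12\log\det\Sigma_0-\log G_0(1).$$
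Lemma 2.1(b) gives $\operatorname{Var}(y^TBy)\le Cp\|B\|^2$. Together with Lemma 3.1, this shows that $\ell(J^*)=-\frac12\log\det\Sigma^*+o_{\mathbf P}(p)$.

By Bai and Zhou [19], the Marchenko–Pastur law holds for isotropic vectors whose quadratic forms with bounded matrices have variance $o(p^2)$. It therefore holds for $(\Sigma^*)^{-1/2}\hat\Sigma(\Sigma^*)^{-1/2}$. The integral of $-\log$ against this law is $1+(\alpha-1)\log(1-1/\alpha)$. The stated limit now follows from (1) and Theorem 2.1.

Finally, concavity gives
$$\ell(\hat J_L)-\ell(J^*)\le\tfrac12\langle\hat J_L-(J^*)^\circ,\hat\Sigma-\Sigma^*\rangle\le C\sqrt p\,\|\hat J_L-(J^*)^\circ\|_F,$$
which proves the lower bound on the error. $\square$

## APPENDIX I
## FROM OVERLAPS TO COVARIANCES

*Lemma 1.1:* Let $w,w'$ be independent bounded vectors of $\mathbb R^N$ with the same law, and let $R=\mathbf E\,ww^T$. Let $0<t\le1/4$ and $t^2\le\eta\le1$. If
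$$\operatorname{tr}R\ge(1-\eta)N\qquad\text{and}\qquad\log\mathbf E\,e^{t\langle w,w'\rangle}\le(1+\eta)Nt^2/2,$$
then $\|R-I\|_*\le18\sqrt\eta\,N$.

*Proof:* Let $\xi\sim N(0,I_N)$ be independent of $w$, and let $\mathcal L$ be the density of $\xi+\sqrt t\,w$ with respect to the law of $\xi$. The classical second moment identity for Gaussian mixtures (see [20]) reads $\mathbf E\mathcal L(\xi)^2=\mathbf E\,e^{t\langle w,w'\rangle}$.

Take a symmetric $A$ with $\|A\|<1$, and put $f(\xi)=\exp(\frac12\xi^TA(I+A)^{-1}\xi)$. Gaussian integration and Jensen's inequality give
$$\mathbf Ef^2=\sqrt{\frac{\det(I+A)}{\det(I-A)}},\qquad\mathbf Ef\mathcal L=\sqrt{\det(I+A)}\ \mathbf E\,e^{tw^TAw/2}\ge\sqrt{\det(I+A)}\,e^{t\langle R,A\rangle/2}.$$
By the Cauchy–Schwarz inequality,
$$\log\mathbf E\,e^{t\langle w,w'\rangle}\ge t\langle R,A\rangle+\tfrac12\log\det(I-A^2).$$
Choose $A=t(I+\sqrt\eta\,S)$ with $S=\operatorname{sign}(R-I)$. Use $\frac12\log(1-u^2)\ge-u^2/2-u^4$ for $|u|\le1/2$, and divide by $t^2$. This gives
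$$(1+\eta)N/2\ge\operatorname{tr}R+\sqrt\eta\,\langle R-I,S\rangle-(1+\eta)N/2-16t^2N .$$
Since $\langle R-I,S\rangle=\|R-I\|_*$, the result follows. $\square$

## APPENDIX II
## ISING MODELS AT HIGH TEMPERATURE

We call $X\in\mathbb R^N$ $v$-sub-Gaussian if $\mathbf Ee^{\langle\theta,X\rangle}\le e^{v|\theta|^2/2}$ for all $\theta$. Integrating over a Gaussian $\theta$ gives
$$\mathbf E\,e^{\lambda|X|^2/2}\le(1-\lambda v)^{-N/2},\qquad0\le\lambda<1/v. \tag{11}$$
For a function $f$ on the cube, $\partial_if$ is half the difference of its values at $x_i=1$ and $x_i=-1$.

The decomposition below is that of Bauerschmidt and Bodineau [21]. The proof of (c) iterates the Poincaré inequality along Appell polynomials, a device known from the study of log-concave measures.

*Lemma 2.1:* Let $\|J\|\le\delta/2$ and $y\sim P_J$. There is a random vector $g$ with an even density $e^{-\Phi}$, where $\nabla^2\Phi\succeq I/(2\delta)$, such that given $g$ the $y_i$ are independent with means $m_i=\tanh g_i$. Moreover:

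(a) $m$ is $2\delta$-sub-Gaussian and $y$ is $2$-sub-Gaussian. The numbers $d_i=\mathbf Em_i^2$ lie in $[c\delta,2\delta]$, and $R(P_J)=\operatorname{Cov}m+\operatorname{diag}(1-d_i)$.

(b) $\operatorname{Var}f(y)\le2\sum_i\mathbf E(\partial_if)^2$ for every $f$. If $f$ is convex and $1$-Lipschitz, then $\mathbf P(|f(y)-\mathbf Ef(y)|\ge t)\le Ce^{-ct^2}$.

(c) The cumulant tensors of $m$ satisfy $\|\kappa_r\|_F\le C_r\sqrt p$ for every $r\ge2$.

(d) If $J$ has zero diagonal, then $\|R(P_J)-I-J\|\le C\|J\|^2$.

*Proof:* Let $B=J+\delta I$ and, given $y$, let $g\sim N(By,B)$. The joint density is proportional to $\exp(\langle g,y\rangle-g^TB^{-1}g/2)$. This gives the conditional law of $y$. It also gives $\Phi=g^TB^{-1}g/2-\sum_i\log\cosh g_i$ up to a constant, and hence the bound on $\nabla^2\Phi$.

(a) Strong log-concavity gives the assertion on $m$, and Hoeffding's lemma then gives the one on $y$. The lower bound on $d_i$ holds because $g_i$ is conditionally Gaussian with variance at least $\delta/2$.

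(b) The gradient of $g\mapsto\mathbf E[f\mid g]$ is $\operatorname{Cov}(y,f\mid g)$. Its squared norm is at most $\operatorname{Var}(f\mid g)$. The first claim follows from the Poincaré inequality for $g$ and the conditional Efron–Stein inequality. The second follows from Gaussian concentration for $g$ and Talagrand's inequality applied conditionally on $g$.

(c) Define symmetric tensors $A_r(m)$ by
$$\frac{e^{\langle\theta,m\rangle}}{\mathbf Ee^{\langle\theta,m\rangle}}=\sum_{r\ge0}\frac{\langle A_r(m),\theta^{\otimes r}\rangle}{r!}.$$
Then $\mathbf EA_r=0$ for $r\ge1$. For a symmetric tensor $S$, the derivative of $\langle S,A_r\rangle$ in $m_i$ is $r\langle S(e_i,\cdot),A_{r-1}\rangle$. The vector $m$ satisfies the Poincaré inequality with constant $2\delta\le1$, so induction gives $\mathbf E\langle S,A_r\rangle^2\le r!^2\|S\|_F^2$. Since $\kappa_{r+1}(e_i,\cdot)=\mathbf E[m_iA_r]$, each of these $p$ slices has norm at most $r!$.

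(d) Put $h=Jy$, $t_i=\tanh h_i$, and $R=R(P_J)$. We have $\|R\|\le2$. Since $\mathbf E[y_i\mid y_{-i}]=t_i$,
$$R-I=\big(JR+\mathbf E(t-h)y^T\big)^\circ .$$
For a unit vector $u$, the function $f=\langle u,t-h\rangle$ is odd, and $\partial_lf=\sum_iu_i(-t_i^2J_{il}+O(J_{il}^2))$. We have $\mathbf Et_i^4\le\mathbf Eh_i^2\le2\|J\|^2$, and the matrix $(J_{il}^2)$ has norm at most $\|J\|^2$. By (b), $\mathbf Ef^2\le C\|J\|^4$. Hence $\|\mathbf E(t-h)y^T\|\le C\|J\|^2$. The displayed identity gives first $\|R-I\|\le C\|J\|$, and then (d). $\square$

## APPENDIX III
## ORTHOGONALLY INVARIANT PARTITION FUNCTIONS

Choose $\lambda\in[1-\beta_0,1+\beta_0]$ so that $\Sigma_0=(\lambda I-J^*)^{-1}$ has trace $p$. Then $\|\Sigma_0-I\|\le3\beta_0$. For $\sigma\in[0,1/2]$ and a $k\times k$ matrix $V\succeq0$, put $W=\sigma^2I+V$ and
$$G_\sigma(V)=(2\varphi_1(1))^{-kp}\sum_{X\in\{-1,1\}^{p\times k}}\varphi_{\mathcal C}(X),\qquad\mathcal C=\sigma^2I+\Sigma_0\otimes V .$$
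The first two assertions below are a variant of the second moment computation of [13].

*Lemma 3.1:* Let $J^*$ be orthogonally invariant, with deterministic eigenvalues in $[-\beta_0,\beta_0]$. There is a sequence $\eta_p\to0$ such that, with probability tending to one, the following hold for all $(\sigma,V)$ with $\|W-I\|\le\varepsilon_0$:
$$\log G_\sigma(V)\le p(16W_{12}^4+\eta_p)\qquad(k=2),$$
$$-p(C|W-1|+\eta_p)\le\log G_\sigma(V)\le p\eta_p\qquad(k=1).$$
On the same event, $\|\Sigma^*-\Sigma_0\|_*\le p\eta_p$.

*Proof:* Write $J^*=O\,\mathrm{diag}(\cdot)\,O^T$ with $O$ Haar distributed on $SO(p)$. Then $G_\sigma(V)$ is the average over the cube of $r=\varphi_{\mathcal C}/\varphi_I$. We have $\|\mathcal C-I\|\le2\varepsilon_0$. So, for $\|X\|_F\le2\sqrt p$, the function $\log r(X)$ is bounded by $C\varepsilon_0p$, and it is $Cp$-Lipschitz in $(\sigma,V,O,X/\sqrt p)$.

The mean $\mathbf E_Or(X)$ is a function $\bar r(H)$ of the Gram matrix $H=X^TX/p$. Let $H$ have unit diagonal and, if $k=2$, off-diagonal entry $q\in[-1/2,1/2]$. Let $\mathcal B$ be the set of real matrices $X$ whose Gram matrix is within $\eta$ of $H$. The Lipschitz property gives
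$$\int_{\mathcal B}\varphi_{\mathcal C}=e^{O(\eta p)}\,\bar r(H)\int_{\mathcal B}\varphi_I . \tag{12}$$
Comparison with $N(0,I_p\otimes H)$ shows that $\int_{\mathcal B}\varphi_I\ge(\det H)^{p/2}e^{-C\eta p}$ for large $p$.

Under $\varphi_{\mathcal C}$, the Gram matrix has mean $W$. In an eigenbasis of $\Sigma_0$, it is an average of $p$ independent subexponential terms. Bernstein's inequality and (12) therefore give, for $k=2$,
$$p^{-1}\log\bar r(H)\le-\tfrac12\log(1-q^2)-c(q-W_{12})^2+o(1).$$

The proportion of pairs of cube points with overlap $q$ is at most $e^{-pq^2/2}$. Put $q_0=\min(1/2,\sqrt c/2)$. An overlap $|q|\le q_0$ contributes to $\mathbf E_OG_\sigma(V)$ with exponent at most
$$q^4-c(q-W_{12})^2\le16W_{12}^4,$$
as one sees by separating the cases $|q|\le2|W_{12}|$ and $|q|>2|W_{12}|$. An overlap $|q|>q_0$ contributes with exponent at most $C\varepsilon_0-q_0^2/2\le0$. Hence
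$$\mathbf E_OG_\sigma(V)\le\exp(16pW_{12}^4+o(p)).$$
Markov's inequality on a finite net of values of $(\sigma,V)$ proves the first assertion. The upper bound for $k=1$ follows because $G_\sigma(V)^2=G_\sigma(VI_2)$.

If $k=1$ and $W=1$, the left side of (12) tends to $1$. So the first moment of $G_\sigma(V)$ is at least $e^{-o(p)}$, while its second moment is at most $e^{o(p)}$. On $SO(p)$, the function $\log G_\sigma(V)$ deviates from its median by $tp$ with probability at most $2e^{-ct^2p}$. With the Paley–Zygmund inequality, this gives the lower bound at $W=1$. The Lipschitz property extends it to all $(\sigma,V)$.

For the last assertion, let $w,w'$ be independent copies of $\Sigma_0^{-1/2}y$, where $y\sim P_{J^*}$. Fix a small $t>0$, and let $V_t^{-1}$ have unit diagonal and off-diagonal entry $-t$. Since $P_{J^*}$ is proportional to $\varphi_{\Sigma_0}$,
$$\frac{G_0(1/(1+t))}{G_0(1)}=(1+t)^{p/2}\,\mathbf Ee^{-t|w|^2/2},\qquad\frac{G_0(V_t)}{G_0(1)^2}=(1-t^2)^{p/2}\,\mathbf Ee^{t\langle w,w'\rangle}.$$
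The bounds already proved and Jensen's inequality give the hypotheses of Lemma 1.1, with $\eta=t$, for large $p$. As $t$ is arbitrary, the proof is complete. $\square$

## APPENDIX IV
## CONTROL OF $M(a)$

Fix $\sigma\in(0,1/2]$ and $T<\infty$. The $o(p)$ terms below may depend on these numbers, and they are uniform in $a$ and $h$. Attach to each $y^j$ the vectors $g^j,m^j$ of Lemma 2.1, and write $\mathbf g=(g^1,\dots,g^n)$. Put
$$S_i=\sum_ja_jy_i^j,\qquad\zeta_i=\sum_ja_jm_i^j,\qquad V=\sum_ja_ja_j^T,$$
$$W=\sigma^2I+V,\qquad W_i=\sigma^2I+(1-d_i)V .$$

Suppose that $\max_j|a_j|\le T/\sqrt n$. Given $\mathbf g$, the $S_i$ are independent, with means $\zeta_i$ and covariances $\Gamma_i=\sum_ja_ja_j^T(1-(m_i^j)^2)$. The derivatives of $F_{\sigma^2I}$ are bounded, so Lindeberg's argument gives
$$\sup_{u\in\mathbb R^k}\big|\mathbf E[F_{\sigma^2I}(S_i+u)\mid\mathbf g]-F_{W_i}(\zeta_i+u)\big|\le\epsilon_i:=C_{\sigma,T}\big(n^{-1/2}+\|\Gamma_i-\mathbf E\Gamma_i\|\big). \tag{13}$$
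Each $\Gamma_i$ is a $2T^2n^{-1/2}$-Lipschitz function of $(g_i^j)_j$. Hence $\sum_i\epsilon_i$ has mean $O(\sqrt p)$ and is $O(1)$-Lipschitz in $\mathbf g$. It follows that
$$\mathbf P\Big(\sum_i\epsilon_i>p^{3/4}\Big)\le\exp(-c_{\sigma,T}\,p^{3/2}). \tag{14}$$
Consequently, when the factors $F_{W_i}$ are bounded above by quantities that stay away from zero, the errors $\epsilon_i$ cost only a factor $e^{o(p)}$.

The next proof replaces observations one at a time, as in universality results for empirical risk minimization [22]. It includes a central limit theorem for the inner product of two independent vectors, of the type studied by Jiang, Lee, and Vempala [23].

*Lemma 4.1:* Assume that $\max_j|a_j|\le T/\sqrt n$ and $\|W-I\|\le\varepsilon_0$. Then $\log M(a)=\log G_\sigma(V)+o(p)$. If $k=1$, then for every $h\in\mathbb R^p$,
$$\log\mathbf E\prod_iF_{\sigma^2}(S_i+h_i)\le\log G_\sigma(V)+|h|^2/8+o(p). \tag{15}$$

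*Proof:* *a) Regularization.* Fix a smooth nondecreasing function $\chi$ on $[0,\infty)$ that equals $r^2/2$ on $[0,1]$, is eventually constant, and satisfies $\chi(r)\le r^2/2$ and $\chi''\ge-1/10$. For a large fixed $b$, put
$$U_i(u)=\log F_{W_i}(u)+\tfrac12|W_i^{-1/2}u|^2-b^2\chi\big(|W_i^{-1/2}u|/b\big),\qquad\mathcal U(\zeta)=\sum_iU_i(\zeta_i).$$
The first two terms add up to the logarithm of a finite sum of exponentials of affine functions. It follows that $U_i$ has these properties:

- It is even and bounded below, and $U_i\le C(1+|u|)$.
- Its gradient is bounded by $Cb$, and its second and third derivatives are bounded by $C$.
- $0\le U_i-\log F_{W_i}\le C|u|^4/b^2$, with equality on the left when $|u|\le b/2$.

Let $\Sigma_1=\Sigma_0-\operatorname{diag}(1-d_i)$. Since $\beta_0\ll\delta$, we have $0\prec\Sigma_1\preceq3\delta I$. Lemmas 2.1(a) and 3.1 give $\|\Sigma_1-\operatorname{Cov}m\|_F=o(\sqrt p)$.

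Consider any version of $\zeta$ in which some of the $m^j$ are deleted, or replaced by independent $N(0,\Sigma_1)$ vectors. Tilt the joint law of the underlying $g^j$ and Gaussian vectors by $e^{\mathcal U(\zeta+h)}$, and write $\langle\cdot\rangle$ for the tilted expectation. As a function of the underlying variables, $\mathcal U(\zeta+h)$ has a Hessian of norm at most $C+CbT/\sqrt n$. For small $\delta$ and large $n$, the tilted potential therefore has Hessian at least $I/(8\delta)$.

Under this law, a centered $1$-Lipschitz function of $\zeta$ is thus $C\delta$-sub-Gaussian. When $h=0$ the law is even, and so $\langle|\zeta_i|^4\rangle\le C$.

*b) Removal of the conditional noise.* By (13) and (14),
$$\log\mathbf E\prod_iF_{\sigma^2I}(S_i+h_i)\le f(h)+o(p),\qquad f(h):=\log\mathbf E\,e^{\mathcal U(\zeta+h)} . \tag{16}$$
For the reverse inequality at $h=0$, let $Z_i=\mathbf E[F_{\sigma^2I}(S_i)\mid\mathbf g]$. Jensen's inequality gives $\log Z_i\ge-C_\sigma(1+|\zeta_i|^2)$. We use this bound when $|\zeta_i|>b/2$, and we combine it with (13) otherwise. This gives
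$$\log Z_i-U_i(\zeta_i)\ge-C_{\sigma,b}\,\epsilon_i-C_\sigma|\zeta_i|^4/b^2 .$$
The density of the tilt has $L^2$ norm $e^{O(p)}$, so (14) gives $\langle\sum_i\epsilon_i\rangle=o(p)$. Jensen's inequality under the tilted law now yields
$$\log M(a)\ge f(0)-C_\sigma p/b^2-o(p). \tag{17}$$

*c) Replacement by Gaussian vectors.* We replace the $m^j$ one at a time. Let $\zeta$ be a hybrid sum with the $j$th term deleted, distributed according to its tilted law with $h=0$. Let $\xi$ be independent of it, with either the law of $m$ or the law $N(0,\Sigma_1)$. We show that
$$\mathbf E_\xi\langle e^{X}\rangle,\qquad X=\mathcal U\big((\zeta_i+a_j\xi_i)_i\big)-\mathcal U(\zeta), \tag{18}$$
is the same in the two cases up to a factor $1+o(1)$. In this step, constants may depend on $T$.

Put $\theta_i=a_j^T\nabla U_i(\zeta_i)$ and $H_i=\frac12a_j^T\nabla^2U_i(\zeta_i)a_j=O(1/p)$. Taylor's formula gives
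$$X=\theta^T\xi+\sum_iH_i\xi_i^2+O\Big(p^{-3/2}\sum_i|\xi_i|^3\Big),\qquad|X-\theta^T\xi|\le C|\xi|^2/p .$$
The vector $\theta$ is odd in $\zeta$, and so it is $O(1/p)$-sub-Gaussian. By (11), every exponential moment of $X$ and of $\theta^T\xi$ stays bounded as $p\to\infty$.

By the Poincaré inequality for $\xi$ and then for $\zeta$, the sum $\sum_iH_i\xi_i^2$ has variance $O(1/p)$. In both cases its mean is $\sum_i\langle H_i\rangle d_i+o(1)$. The cubic remainder tends to zero in probability. It remains to compare the moments of $\theta^T\xi$.

The odd moments vanish. For even $r$, the $r$th moment is the inner product of the tensors $\langle\theta^{\otimes r}\rangle$ and $\mathbf E\,\xi^{\otimes r}$. With $\theta'$ an independent copy of $\theta$,
$$\|\langle\theta^{\otimes r}\rangle\|_F^2=\langle(\theta^T\theta')^r\rangle=O(p^{-r/2}).$$
Expand $\mathbf E\,m^{\otimes r}$ as a sum over partitions of tensor products of cumulants. Only even blocks occur. A partition that is not a pairing has at most $r/2-1$ blocks, so by Lemma 2.1(c) its term has norm $O(p^{r/4-1/2})$. In a pairing, replacing $\operatorname{Cov}m$ by $\Sigma_1$ changes the term by $o(p^{r/4})$.

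The two versions of $\mathbf E\,\xi^{\otimes r}$ thus differ by $o(p^{r/4})$, and the two moments differ by $o(1)$. The bounds on exponential moments then show that the two values of (18) differ by $o(1)$. Both are bounded away from zero by Jensen's inequality. All these estimates are uniform in $j$, so the $n$ replacements change $f(0)$ by $o(p)$.

After the replacements, $\zeta\sim N(0,\Sigma_1\otimes V)$ and $\mathbf E\prod_iF_{W_i}(\zeta_i)=G_\sigma(V)$. Jensen's inequality under the tilted law gives
$$0\le\log\mathbf E\,e^{\mathcal U(\zeta)}-\log G_\sigma(V)\le Cp/b^2 .$$
Combining this with (16) and (17), and letting $b\to\infty$ after $p$, proves the first assertion.

*d) Shifts.* For $k=1$,
$$U_i''(u)=W_i^{-2}\operatorname{sech}^2(u/W_i)-W_i^{-1}\chi''\big(|u|/(b\sqrt{W_i})\big).$$
This is at most $1/8$ when $W_i$ is close to $1$ and $b$ is large. Hence
$$\nabla^2f=\langle\nabla^2\mathcal U\rangle+\operatorname{Cov}(\nabla\mathcal U)\preceq(1/8+C\delta)I\preceq I/4 .$$
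As $f$ is even, $f(h)\le f(0)+|h|^2/8$, and (15) follows from (16). $\square$

The next lemma treats the remaining vectors $a$. In particular, it controls configurations that are correlated with a few individual observations.

*Lemma 4.2:* (a) Let $k=1$ and $|a|^2\le A$, with $A$ fixed. Put $\Lambda=\{j:|a_j|>T/\sqrt n\}$, $\mu=\sum_{j\in\Lambda}a_j^2$, and $w=\sigma^2+\sum_{j\notin\Lambda}a_j^2$. Then
$$\log M(a)\le\frac p2(w+\mu-1-\log w)+o(p).$$

(b) Let $k=2$ and $\max_j|a_j|\le T/\sqrt n$. Suppose that $W$ is within $\eta\le1$ of the matrix with unit diagonal and off-diagonal entry $r$, where $\varepsilon_0/4\le|r|\le\rho^2$. Then
$$\log M(a)\le-\frac p2\log(1-r^2)+C_\sigma\eta p+o(p).$$

*Proof:* (a) Put $t=w+\mu$, and let $\iota$ be the indicator of $|t-1|\le\varepsilon_0/2$.

Suppose first that $\iota=1$ and $\mu\le\varepsilon_0/2$. Apply (15) to the observations outside $\Lambda$, with $h=\sum_{j\in\Lambda}a_jy^j$. This vector is independent of them and is $2\mu$-sub-Gaussian. By Lemma 3.1 and (11),
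$$M(a)\le e^{o(p)}(1-\mu/2)^{-p/2}\le e^{p\mu/2+o(p)}.$$
This suffices, since $w-1-\log w\ge0$.

In all other cases, put $H_i=\sum_{j\in\Lambda}a_j(y_i^j-m_i^j)$. Applying (13) to the observations outside $\Lambda$ gives
$$\mathbf E[F_{\sigma^2}(S_i)\mid\mathbf g]\le\epsilon_i+\frac{e^{1/2+C\delta}}{2\sqrt w}\sum_{x=\pm1}\mathbf E\big[e^{-(x-\zeta_i-H_i)^2/(2w)}\mid\mathbf g\big].$$
With $\lambda=(x-\zeta_i)/t$, completing the square shows that each expectation on the right equals
$$e^{-(x-\zeta_i)^2/(2t)}\,\Theta_i,\qquad\Theta_i=\mathbf E\big[e^{\lambda H_i-\mu\lambda^2/2}\,e^{-(H_i-\mu\lambda)^2/(2w)}\mid\mathbf g\big].$$
Given $\mathbf g$, the variable $H_i$ is $\mu$-sub-Gaussian, so $\Theta_i\le1$.

If $\iota=1$, we now have $\varepsilon_0/2<\mu\le2$ and $w\le2$. Put $b_i=\mu^{-1}\sum_{j\in\Lambda}a_j^2(m_i^j)^2$. When $|\zeta_i|\le1$ and $b_i\le1/2$, the number $\lambda$ is bounded and $H_i$ has conditional variance at least $\varepsilon_0/4$. By the Paley–Zygmund inequality, with probability bounded below, $H_i$ is both bounded and bounded away from $\mu\lambda$. Thus $\Theta_i\le e^{-c_1}$, where $c_1\in(0,1]$ depends only on $\varepsilon_0$. It follows that, whenever $\iota=1$,
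$$\Theta_i\le\exp(-c_1+\zeta_i^2+2b_i).$$

Next, $(x-\zeta_i)^2\ge1-\sqrt\delta-\zeta_i^2/\sqrt\delta$. The vector $\zeta/\sqrt t$ is $2\delta$-sub-Gaussian, and $\sum_ib_i$ is a convex combination of the $|m^j|^2$. We multiply over $i$ and use (11), (14), and the Cauchy–Schwarz inequality. This gives
$$\frac1p\log M(a)\le\frac12-\frac12\log w-\frac{1-\sqrt\delta}{2t}-c_1\iota+C\sqrt\delta+o(1).$$
We have $t+1/t\ge2$, with equality only at $t=1$. So for $\delta$ small in terms of $\varepsilon_0$,
$$1-\frac t2-\frac{1-\sqrt\delta}{2t}+C\sqrt\delta\le c_1\iota\qquad\text{for all }t>0 .$$
This proves (a).

(b) We have $F_{W_i}\le(1-2\delta)^{-1}F_W$ and
$$(x-\zeta_i)^TW^{-1}(x-\zeta_i)\ge(1-\sqrt\delta)\,x^TW^{-1}x-|W^{-1/2}\zeta_i|^2/\sqrt\delta .$$
The vector $(W^{-1/2}\zeta_i)_i$ is $2\delta$-sub-Gaussian, and $W\succeq\sigma^2I$. By (11), (13), and (14),
$$\frac1p\log M(a)\le-\frac12\log(1-r^2)+\log\Big(\frac12\sum_\pm e^{1-(1-\sqrt\delta)/(1\pm r)}\Big)+C\sqrt\delta+C_\sigma\eta+o(1).$$
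For $u\ne0$ we have $e^{u/(1+u)}<1+u$. So at $\delta=0$ the second term is negative for $0<|r|<1$, and it tends to $\log(\sqrt e/2)<0$ as $|r|\to1$. This term is continuous at $\delta=0$, uniformly in $r$. For small $\delta$, it is therefore less than $-C\sqrt\delta$ whenever $|r|\ge\varepsilon_0/4$. $\square$

## APPENDIX V
## CURVATURE OF THE LOG LIKELIHOOD

The following bound holds at any temperature. Its proof uses the pseudo-likelihood score, whose variance was bounded in a similar way by Chatterjee [8].

*Lemma 5.1:* Let $L\ge1$, $J\in\mathcal J_L$, and $\Delta\in\mathcal J_{2L}$, with $\|\Delta\|_F^2\ge\varepsilon p$. Then
$$\operatorname{Var}_{P_J}\big(\tfrac12x^T\Delta x\big)\ge c(\varepsilon,L)\,p .$$

*Proof:* Expectations are under $P_J$, and constants depend on $L$. Put $h=Jx$, $w_i=\operatorname{sech}^2h_i$, and $e_i=x_i-\tanh h_i$. Conditioning on $x_{-i}$ gives
$$\mathbf E[e_if]=\mathbf E[w_i\,\partial_if]. \tag{19}$$
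We also use the product rule $\partial_i(fg)=f\partial_ig+g\partial_if-2x_i\,\partial_if\,\partial_ig$. For $l\ne i$ we have $\partial_ie_l=-w_lJ_{il}+O(J_{il}^2)$ and $|\partial_ie_l|\le|J_{il}|$.

Let $\mathcal S_b=\sum_ie_ib_i$, where $b_i$ does not depend on $x_i$. By (19), $\mathbf E\mathcal S_b=0$ and $\mathbf E\mathcal S_b^2=\sum_i\mathbf E[w_ib_i\partial_i\mathcal S_b]$. If $b$ is a constant vector, then $|(\partial_i\mathcal S_b)_i|\le C|b|$, so $\mathbf E\mathcal S_b^2\le C|b|^2$. By duality and (19),
$$\sum_l\big(\mathbf E[w_l\partial_lf]\big)^2\le C\,\mathbf Ef^2\qquad\text{for every }f. \tag{20}$$

From now on let $b=\Delta x$. The product rule adds to $\partial_i\mathcal S_b$ the terms $(\Delta e)_i$ and $O(\sum_l|J_{il}\Delta_{il}|)$. Hence $|b|$ and $|(\partial_i\mathcal S_b)_i|$ are at most $C\sqrt p$, and $\mathbf E\mathcal S_b^2\le Cp$. By (19), the covariance of $\mathcal S_b$ and $\frac12x^T\Delta x$ is $\mathcal I=\sum_i\mathbf E[w_ib_i^2]$. The variance in the lemma is thus at least $\mathcal I^2/(Cp)$, and it remains to bound $\mathcal I$ from below.

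Let $w_i^{(l)}$ be the value of $w_i$ after $x_l$ is flipped. Then
$$\partial_l(w_ib_i)=\Delta_{il}w_i^{(l)}+b_i\partial_lw_i .$$
Since $|(\log\operatorname{sech}^2)'|\le2$, we have $w_i^{(l)}\ge e^{-4L}w_i$ and $|\partial_lw_i|\le C|J_{il}|w_i$. Applying (20) to $f=w_ib_i$ and summing over $i$ gives
$$\sum_{i,l}\Delta_{il}^2\big(\mathbf E[w_iw_l]\big)^2\le C\,\mathcal I .$$

Put $B=4L^2/\sqrt\varepsilon$. For every $x$, at most $L^2p/B^2$ indices have $|h_i|>B$. The corresponding rows and columns of $\Delta$ have total squared norm at most $8L^4p/B^2\le\|\Delta\|_F^2/2$. Therefore, pointwise,
$$\sum_{i,l}\Delta_{il}^2w_iw_l\ge\tfrac12\operatorname{sech}^4(B)\,\|\Delta\|_F^2 .$$
Taking expectations and applying the Cauchy–Schwarz inequality gives $\mathcal I\ge c(\varepsilon,L)p$. $\square$
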